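\documentclass[twocolumn,aps,prl]{revtex4-1}
\usepackage{amssymb,amsfonts,amsmath}

\begin{document}

\title{On a short proof of ergodicity for least-squares estimators of the
generalized diffusion coefficient of fractional Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Boyer, Dean, Mej\'{\i}a-Monasterio and Oshanin estimated the generalized
diffusion coefficient of a fractional Brownian motion $B_t$ of known Hurst
index $H\in(0,1)$ by integrating $B_t^2$ over $[0,T]$ with the weight
$(t_0+t)^{-\alpha}$. They found that the variance vanishes as
$T/t_0\to\infty$ exactly when $\alpha=1+2H$, and that it then decays as
$C(H)/\ln(T/t_0)$. We prove this in a few lines, for all such $H$ and all
real $\alpha$, by taking one derivative with respect to $T$. The proof uses
neither special functions nor ergodic theory. Separately, a convexity
argument and three numerical values of a closed formula show that $C(H)$ has
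a unique minimizer, which lies between $0.295$ and $0.305$.
\end{abstract}

\maketitle

A particle tracking experiment often yields too few trajectories for an
ensemble average, and transport coefficients must then be inferred from one
path. Fractional Brownian motion (fBm) \cite{mandelbrot}, whose mean square
displacement is $Kt^{2H}$, is a common model for such data, for instance for
chromosomal loci \cite{weber} and membrane lipids \cite{jeon}. An estimator
of the generalized diffusion coefficient $K$ is called ergodic here if it is
unbiased and its variance tends to zero as the trajectory gets longer.

Boyer, Dean, Mej\'{\i}a-Monasterio and Oshanin asked which least-squares fits
with a power-law weight have this property. They treated Brownian motion by
the Feynman-Kac formula \cite{brownian} and then turned to fBm \cite{bdmo},
where they found a single ergodic exponent. Their derivation expresses the
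limiting variance through gamma functions below this exponent and through a
hypergeometric integral above it. That the variance vanishes nowhere else is
read from a plot of these expressions, and the logarithmic decay at the
ergodic exponent is stated with the calculation omitted.

Closely related functionals appear in the probability literature. For
$H>1/2$, Nualart and Peccati \cite{np}, extending Brownian results of Peccati
and Yor, used Wiener chaos to prove a central limit theorem for
$\int_\epsilon^1 t^{-1-2H}B_t^2\,dt$, and noted on the way that its variance
is of order $\ln(1/\epsilon)$. Another route is Lamperti's transformation
\cite{lamperti} to a stationary process, followed by an ergodicity criterion
for Gaussian processes and Birkhoff's theorem (see \cite{sv} for a recent
application to relatives of fBm). This gives convergence for the pure weight
$t^{-1-2H}$. The rate, the lag time in the weight and the other exponents
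need further arguments.

In this paper we obtain the ergodic exponent, its uniqueness and the decay law
together. The idea is to leave the double integral in the variance unevaluated
and to differentiate it with respect to the observation time. The device is
classical for stationary processes, where it gives Taylor's formula for a
diffusivity \cite{taylor}. Here it turns the problem into the integration of
two powers of $T$. The estimator, its variance formula and the main result
are due to Ref.~\cite{bdmo}, but we assume nothing from that work.

Fix $K>0$ and $H\in(0,1)$, and let $B_t$ be the continuous centered Gaussian
process with covariance
\begin{equation}\label{cov}
\mathbb{E}\{B_tB_s\}=\frac K2\,t^{2H}g(s/t),\qquad 0<s\le t,
\end{equation}
where
\begin{equation}
g(x)=1+x^{2H}-(1-x)^{2H}.
\end{equation}
For a lag time $t_0>0$ and a real exponent $\alpha$, put
$\omega(t)=(t_0+t)^{-\alpha}$. The estimate $K_f$ minimizes
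$\int_0^T t^{-2H}\omega(t)(B_t^2-K_ft^{2H})^2dt$, so the ratio $u=K_f/K$ is
\begin{equation}\label{u}
u=\frac1{KN}\int_0^T\!\omega(t)B_t^2\,dt,\quad
N=\int_0^T\!t^{2H}\omega(t)\,dt,
\end{equation}
and $\mathbb{E}\{u\}=1$. Centered jointly Gaussian variables obey Wick's rule
${\rm Cov}(X^2,Y^2)=2\,{\rm Cov}^2(X,Y)$. With Eq.~(\ref{cov}) and the
symmetry between the two times, this gives ${\rm Var}(u)=Q/N^2$, where
\begin{equation}\label{Q}
Q=\int_0^T\!dt\,t^{4H}\omega(t)\int_0^t\!ds\,\omega(s)\,g^2(s/t).
\end{equation}

To state the result, write $\epsilon=t_0/T$, $\gamma=1+2H$ and
$\beta=\gamma-\alpha$, and for $\alpha\le\gamma$ define
\begin{equation}\label{I}
I(\alpha)=\int_0^1\frac{g^2(x)}{x^{\alpha}}\,dx,\qquad C(H)=I(\gamma).
\end{equation}
These numbers are positive and finite. Indeed,
$(1-x)^{2H}\ge(1-x)^2\ge1-2x$ gives $0<g(x)\le x^{2H}+2x$ on $(0,1]$, so that
$x^{-\gamma}g^2(x)\le2x^{2H-1}+8x^{1-2H}$, which is integrable.

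{\it Theorem. For every $H\in(0,1)$, as $\epsilon\to0$,
\begin{equation}\label{main}
{\rm Var}(u)\sim\frac{C(H)}{\ln(1/\epsilon)}\qquad\mbox{if }\alpha=1+2H.
\end{equation}
For every other real $\alpha$ the variance tends to a finite limit
$V(\alpha)>0$, equal to $\beta I(\alpha)/2$ when $\alpha<1+2H$. Thus $u$ is
ergodic if and only if $\alpha=1+2H$.}

For the proof, note that $Q/N^2$ is unchanged when $t_0$ and $T$ are
multiplied by the same factor. We may therefore take $t_0=1$ and
$T=1/\epsilon$. Differentiating $N$ and $Q$ in $T$ and substituting $s=xT$, we
get
\begin{align}
N'(T)&=T^{\beta-1}(1+\epsilon)^{-\alpha},\label{dN}\\
Q'(T)&=N'(T)\,T^{\beta}\int_0^1\frac{g^2(x)}{(x+\epsilon)^{\alpha}}\,dx.
\label{dQ}
\end{align}

Suppose first that $\beta\ge0$. For $\epsilon\le1$ we have
$(x+\epsilon)^{-\alpha}=(x+\epsilon)^{\beta}(x+\epsilon)^{-\gamma}
\le2^\beta x^{-\gamma}$, so the last integral tends to $I(\alpha)$ by
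dominated convergence. Hence, as $T\to\infty$,
\begin{equation}\label{powers}
N'\sim T^{\beta-1},\qquad Q'\sim I(\alpha)\,T^{2\beta-1}.
\end{equation}
Both powers have divergent integrals at infinity, so these equivalences may
be integrated (l'H\^opital's rule). For $\beta=0$ they give $N\sim\ln T$ and
$Q\sim C(H)\ln T$, which is Eq.~(\ref{main}). For $\beta>0$ they give
$N\sim T^\beta/\beta$ and $Q\sim I(\alpha)T^{2\beta}/(2\beta)$, so that
$Q/N^2\to\beta I(\alpha)/2$.

Suppose next that $\beta<0$. By Eq.~(\ref{dN}), $N$ increases to a finite
limit. The function $Q$ is positive and increasing. It is also bounded,
because
$T^\beta(x+\epsilon)^{-\alpha}=(1+xT)^\beta(x+\epsilon)^{-\gamma}\le
x^{-\gamma}$ turns Eq.~(\ref{dQ}) into $Q'\le C(H)N'$, whence
\begin{equation}\label{QN}
Q\le C(H)\,N.
\end{equation}
So $Q/N^2$ has a finite positive limit. This completes the proof of the
theorem.

The rest of the paper draws some consequences and recovers the subsidiary
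findings of Ref.~\cite{bdmo}. First, $V(\alpha)\to0$ as $\alpha\to\gamma$
from either side. Below $\gamma$ we have $V\le\beta C(H)/2$. Above $\gamma$,
Eq.~(\ref{QN}) gives $V\le C(H)/N(\infty)$, and $N(\infty)\to\infty$ as
$\alpha\downarrow\gamma$ by monotone convergence.

Second, the derivation of Eq.~(\ref{QN}) also holds for $\beta=0$. In that
case
\[
N'=\frac1{1+T}\Big(1-\frac1{1+T}\Big)^{2H}\ge\frac1{1+T}-\frac2{(1+T)^2},
\]
so $N\ge\ln T-2$. The ergodic estimator therefore obeys, at finite
resolution,
\begin{equation}\label{finite}
{\rm Var}(u)\le\frac{C(H)}{\ln(1/\epsilon)-2},\qquad\epsilon<e^{-2}.
\end{equation}

Third, for $\alpha\ne\gamma$ the estimator does not even tend to $1$ in
probability. By Eq.~(\ref{u}), $u$ is a weighted average of squared standard
normal variables, so $\mathbb{E}\{u^4\}\le105$ by Jensen's inequality. The
variables $(u-1)^2$ are thus uniformly integrable, and convergence in
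probability would force $V(\alpha)=0$.

Although the proof did not need them, the special-function forms of $V$ are
easily recovered. Let $\mathcal B(p,q)=\Gamma(p)\Gamma(q)/\Gamma(p+q)$. For
$\alpha<1$, expanding $g^2$ in Eq.~(\ref{I}) gives
\begin{align}
I(\alpha)={}&\frac1{1-\alpha}+\frac1{2\gamma-1-\alpha}
+\frac2\beta-2\mathcal B(\beta,\gamma)\nonumber\\
&-2\mathcal B(1-\alpha,\gamma)+\mathcal B(1-\alpha,2\gamma-1).\label{gam}
\end{align}
The integral $I$ is analytic for ${\rm Re}\,\alpha<\gamma$, so this identity
extends to all $\alpha<\gamma$, with removable singularities at positive
integers. It is equivalent to Eq.~(10) of Ref.~\cite{bdmo}. For
$\alpha>\gamma$, set $T=\infty$, $s=xt$ and $t=v/(1-v)$ in $N$ and $Q$.
Euler's integral for the Gauss hypergeometric function yields
\begin{align}
V(\alpha)={}&\frac{\mathcal B(2\gamma,2\alpha-2\gamma)}
{\mathcal B^2(\gamma,\alpha-\gamma)}\nonumber\\
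&\times\int_0^1g^2(x)\,{}_2F_1(\alpha,2\gamma;2\alpha;1-x)\,dx.
\end{align}
This agrees with Eq.~(11) of Ref.~\cite{bdmo}, provided that the function
there is read as the regularized one, ${}_2F_1/\Gamma(2\alpha)$.

We finally examine the prefactor $C(H)$, whose minimum near $H=0.30$ was
found graphically in Ref.~\cite{bdmo}. From $g(x)\ge x^{2H}$ we get
$C\ge1/(2H)$. For $H\ge1/2$ we also have $g(x)\ge x$, so $C\ge1/(2-2H)$. Hence
$C$ diverges at both ends of $(0,1)$. To locate its minimum, put $a=2H$ and
$q=(1-x)^a$, and write $C=1/a+M(a)$ with
\begin{equation}\label{M}
M(a)=\int_0^1\Big[\frac{2(1-q)}x+\frac{(1-q)^2}{x^{1+a}}\Big]dx.
\end{equation}
The integrand increases with $a$, and $M(1)=3$. Therefore $C>7/2$ for
$H\ge1/2$.

For $H\le1/2$ the function $C$ is strictly convex. To see this we
differentiate Eq.~(\ref{M}) twice in $a$ under the integral sign. This is
allowed because the derivatives add only logarithmic factors to integrable
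powers. Let $\ell=\ln(1-x)$. As functions of $a$, both $x^{-1-a}$ and
$(1-q)^2$ are positive and increasing, and the first is convex. Thus
\[
\partial_a^2\,\frac{(1-q)^2}{x^{1+a}}
\ge\frac{\partial_a^2(1-q)^2}{x^{1+a}}
=-2\ell^2q\,\frac{1-2q}{x^{1+a}}\ge-2\ell^2q,
\]
where the last step uses $1-2q\le2x-1\le x^2\le x^{1+a}$ for $a\le1$.
Expanding $1/x$ in powers of $1-x$, we find
\begin{align*}
M''(a)&\ge-2\int_0^1\ell^2q\,\Big(1+\frac1x\Big)dx\\
&=-\frac4{(1+a)^3}-\sum_{n\ge1}\frac4{(n+a)^3}.
\end{align*}
Now $a/(n+a)\le1/(n+1)$, and
$\sum_{m\ge2}m^{-3}<\sum_{m\ge2}(m^3-m)^{-1}=1/4$. It follows that
$a^3\,d^2C/da^2>2-\frac12-1>0$, as claimed.

It remains to evaluate $C$ at three points. For $H\ne1/2$, let
$\alpha\uparrow\gamma$ in Eq.~(\ref{gam}). The left side tends to $C$ by
monotone convergence. On the right, the first two terms cancel in the limit,
the next two form a difference quotient, and the last two simplify by the
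reflection formula. With $\psi=\Gamma'/\Gamma$, the result is
\begin{align}
C(H)={}&2\,[\psi(1+2H)-\psi(1)]\nonumber\\
&+\frac\pi{\sin2\pi H}\Big[2-\frac{\Gamma(1+4H)}{\Gamma^2(1+2H)}\Big].
\end{align}
To four decimals, its values at $H=0.295$, $0.300$ and $0.305$ are $3.4549$,
$3.4543$ and $3.4547$. These are the only numerical inputs of this paper. The
middle value is smaller than the other two and than $7/2$. By strict
convexity, $C$ has a unique minimizer $H^*$ on $(0,1)$, and
$0.295<H^*<0.305$.

In conclusion, the ergodic exponent of Ref.~\cite{bdmo} can be read from the
growth rates in Eqs.~(\ref{dN}) and (\ref{dQ}). For $\alpha<1+2H$, the
quantities $Q$ and $N^2$ grow as the same power of $T$, and for $\alpha>1+2H$
both saturate. Only at $\alpha=1+2H$ do $Q$ and $N$ both grow logarithmically,
so that $Q/N^2$ vanishes. The convergence is much slower than for the
time-averaged square displacement \cite{deng}. Our argument concerns
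continuous, noise-free observation with $H$ known, and does not address the
effect of measurement errors.

\end{document}
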